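\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[small,compact]{titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\begin{document}

\title{Spurious regression on derivatives of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivatives of a normalized fractional process with respect to its memory parameter $d>1/2$ are known to converge to derivatives of Type~II fractional Brownian motion. We show that the sample paths of these limits almost surely span a dense subspace of $L^{2}[0,1]$, and we find the rate of approximation. If an independent fractional Brownian motion with memory parameter $b>1/2$ is regressed on the derivatives of order $0,\dots,M-1$ of a scalar one, the residual sum of squares is asymptotic in probability to an explicit constant times $((2d-1)M)^{1/2-b}$. Thus $M$ derivatives fit as well as a multiple of $\sqrt{M}$ optimally chosen trends. For a vector of regressor processes we obtain the same order, without the constant. We apply the results to spurious regression, letting first the sample size and then $M$ tend to infinity.
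\end{abstract}

\section{Introduction}
\label{sec:intro}

For a scalar short-memory process $\xi_{t}$, the Type~II fractional process with memory parameter $d$ is
\[
\Delta_{+}^{-d}\xi_{t}=\sum_{n=0}^{t-1}\pi_{n}(d)\xi_{t-n},\quad t=1,2,\dots,
\]
where $\pi_{n}(d)$ is the coefficient of $z^{n}$ in $(1-z)^{-d}$. We take $d>1/2$ throughout and put $Z_{t}(d)=T^{1/2-d}\Delta_{+}^{-d}\xi_{t}$. If $\xi_{t}$ is a linear process with unit long-run variance then, under summability and moment conditions,
\[
Z_{\lfloor Tr\rfloor}(d)\Rightarrow W(r;d)=\Gamma(d)^{-1}\int_{0}^{r}(r-s)^{d-1}\dd W(s),\quad r\in[0,1];
\]
see Akonom and Gourieroux (1987) and Marinucci and Robinson (2000). Here $W$ is standard Brownian motion and $W(r;d)$ is Type~II fractional Brownian motion (fBm). Hualde (2012) obtained a limit with an extra factor $\log(r-s)$ in the integrand. Building on this, Johansen and Nielsen (2022, Theorem~2) proved that, jointly for finitely many $m$,
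\begin{equation}
\DD_{d}^{m}Z_{\lfloor Tr\rfloor}(d)\Rightarrow\DD_{d}^{m}W(r;d)=\int_{0}^{r}\DD_{d}^{m}\bigl(\Gamma(d)^{-1}(r-s)^{d-1}\bigr)\dd W(s),
\label{JN}
\end{equation}
where $\DD_{d}^{m}$ is the derivative of order $m$ with respect to $d$.

Johansen and Nielsen (2022) use the first derivative to remove an asymptotic linear dependence between two scores, because the path of $\DD_{d}W(\cdot;d)$ supplies a direction that the path of $W(\cdot;d)$ does not. In this paper we ask what all these directions add up to. How much of an unrelated stochastic trend is explained by the derivatives of a single path?

Let $B$ be another standard Brownian motion, let $B(r;b)$ be the corresponding fBm with $b>1/2$, and define the residual sum of squares
\begin{equation}
S_{M}=\min_{c_{0},\dots,c_{M-1}}\int_{0}^{1}\Bigl(B(r;b)-\sum_{m=0}^{M-1}c_{m}\DD_{d}^{m}W(r;d)\Bigr)^{2}\dd r.
\label{SM}
\end{equation}
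Our main result is that, when $B$ and $W$ are independent and $M\rightarrow\infty$,
\begin{equation}
((2d-1)M)^{b-1/2}S_{M}\toP\kappa_{b}=\frac{\Gamma(b-1/2)}{2\pi(2b)^{b+1/2}}.
\label{main}
\end{equation}
The fit therefore becomes perfect, although the regressors carry no information about $B$.

Spurious regression with a fixed number of regressors was analyzed by Phillips (1986) and, for fractional processes, by Tsay and Chung (2000). The closest earlier result is that of Phillips (1998), who showed that a Brownian path is reproduced in the limit by regression on a growing number of deterministic trends or of independent Brownian motions. Phillips (2002) developed unit root asymptotics for a growing number of such trends. The best $n$ trends in mean square are the Karhunen--Lo\`{e}ve functions of $B(\cdot;b)$. They leave an expected residual sum of squares of order $n^{1-2b}$, because the $k$'th eigenvalue is asymptotic to $(\pi k)^{-2b}$; see Vu and Gorenflo (1994). By (\ref{main}), a single Brownian motion generates enough regressors, but $M$ of them do the work of only a multiple of $\sqrt{M}$ trends. For $b=d=1$ we compare $(32\pi M)^{-1/2}$ with $(\pi^{2}n)^{-1}$ and find $n\approx1.016\sqrt{M}$. To our knowledge, neither the rate nor the constant in (\ref{main}) has been obtained before.

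The regressors in (\ref{SM}) are convolutions of the kernels $u^{d-1}(\log u)^{m}$ with one realization of white noise, so fitting a given function is a deconvolution problem. The difficulty is that the Laplace transform of the noise has zeros arbitrarily far into the right half-plane, and the convolution has no stable inverse. We deal with low frequencies by inverting the transform along a semicircle. For the other frequencies we show that the convolution has few small singular values and nearly commutes with projections on frequency bands. We then count dimensions, in the manner of Grenander and Szeg\H{o} (1958) and Landau (1967).

Section~\ref{sec:span} shows that the derivatives span a dense subspace, which takes only a short argument. Section~\ref{sec:bound} bounds the approximation error. In Section~\ref{sec:main} we prove (\ref{main}), allowing $B$ and $W$ to be correlated, and find the order of $S_{M}$ for multivariate $W$. Section~\ref{sec:app} treats regression with observed series, and Section~\ref{sec:conclusion} concludes.

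\section{The span of the derivatives $\DD_{d}^{m}W(r;d)$}
\label{sec:span}

We work in the complex space $\mathcal{H}=L^{2}[0,1]$. We write $\Vert\cdot\Vert$ for its norm and for the operator norm, $\Vert\cdot\Vert_{2}$ for the Hilbert--Schmidt norm, and $[X,Y]=XY-YX$. The complement of a projection $X$ is $X^{\perp}=I-X$. For functions, $(f\ast g)(r)=\int_{0}^{r}f(r-s)g(s)\dd s$ and $\tilde{f}(u)=f(1-u)$. The letter $c$ denotes constants that may depend on the memory parameters but not on $M$. We also set
\[
a=2d-1\quad\text{and}\quad N=\sqrt{aM}.
\]

For deterministic $k\in\mathcal{H}$, define the Gaussian element $Kk$ of $\mathcal{H}$ by $Kk(r)=\int_{0}^{r}k(r-s)\dd W(s)$. On any deterministic finite-dimensional subspace we take a version of $K$ that is linear. The It\^{o} isometry gives
\begin{equation}
E\Vert Kk\Vert^{2}=\int_{0}^{1}(1-u)|k(u)|^{2}\dd u\leq\Vert k\Vert^{2},\qquad E\Vert KX\Vert_{2}^{2}\leq\Vert X\Vert_{2}^{2},
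\label{iso}
\end{equation}
for any deterministic operator $X$ of finite rank. By the stochastic Fubini theorem, for deterministic $k,l\in\mathcal{H}$,
\begin{equation}
\int_{0}^{1}Kk(r)\,l(1-r)\dd r=\int_{0}^{1}(k\ast l)(1-s)\dd W(s)=\int_{0}^{1}k(u)\,Kl(1-u)\dd u.
\label{sym}
\end{equation}

The kernel in (\ref{JN}) is $u^{d-1}$ times a polynomial of exact degree $m$ in $\log u$. Hence the regressors in (\ref{SM}) span $K\mathcal{L}_{M}$, where $\mathcal{L}_{M}$ is the span of
\[
\ell_{m}(u)=a^{1/2}u^{d-1}L_{m}(a\log(1/u)),\quad m=0,\dots,M-1,
\]
and $L_{m}$ is the Laguerre polynomial. The formulas we use for $L_{m}$ are standard; see Abramowitz and Stegun (1972, Chapter~22). The substitution $y=a\log(1/u)$ shows that $\ell_{0},\ell_{1},\dots$ is an orthonormal basis of $\mathcal{H}$. Suppressing $M$, we let $P$ be the orthogonal projection on $\mathcal{L}_{M}$ and $\hat{P}$ the random orthogonal projection on $K\mathcal{L}_{M}$. Then $S_{M}=\Vert\hat{P}^{\perp}B(\cdot;b)\Vert^{2}$.

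\begin{theorem}
\label{thm:span}Let $d>1/2$. With probability one, the paths $\DD_{d}^{m}W(\cdot;d)$, $m=0,1,\dots$, are linearly independent and their span is dense in $\mathcal{H}$.
\end{theorem}

\begin{proof}
We use the convolution theorem of Titchmarsh (1926), as in the classical description of the cyclic vectors of the integration operator (Donoghue, 1957). It implies that if $f,g\in L^{1}[0,1]$, $f\ast g=0$ on $[0,1]$, and $g$ does not vanish almost everywhere on any interval $[0,\epsilon]$, then $f=0$. Almost surely we may take $g=W$.

If $k\in\mathcal{L}_{M}$ and $Kk=0$, integration gives $k\ast W=0$, so that $k=0$. This proves linear independence. Next, $E\Vert KP^{\perp}u^{n}\Vert^{2}\rightarrow0$ as $M\rightarrow\infty$ by (\ref{iso}). The closed span therefore almost surely contains $Ku^{n}=n\,u^{n-1}\ast W$ for all $n\geq1$. If a real function $f$ is orthogonal to these, then $\int_{0}^{1}(1-v)^{n-1}(\tilde{f}\ast W)(v)\dd v=0$ for all $n\geq1$. It follows that $\tilde{f}\ast W=0$ and hence $f=0$.
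\end{proof}

Theorem~\ref{thm:span} implies that $S_{M}\rightarrow0$ almost surely, but the argument gives no rate.

\section{A bound on the approximation error}
\label{sec:bound}

Let $J^{b}$ denote convolution with $u^{b-1}/\Gamma(b)$ on $\mathcal{H}$. If $B$ is independent of $W$, then $E(S_{M}|W)=\Vert\hat{P}^{\perp}J^{b}\Vert_{2}^{2}$. We bound this quantity by means of the exponentials $\chi_{z}(u)=e^{zu}$. The first lemma shows that these nearly belong to $\mathcal{L}_{M}$ when $|z|$ is at most a small multiple of $N$.

\begin{lemma}
\label{lem:exp}For any $b>1/2$,
\begin{equation}
\Vert P^{\perp}u^{b-1}\Vert^{2}=\frac{1}{2b-1}\Bigl(\frac{b-d}{b+d-1}\Bigr)^{2M}.
\label{power}
\end{equation}
Furthermore, there is a $\delta>0$, depending only on $d$, such that $\Vert P^{\perp}\chi_{z}\Vert\leq3e^{-\delta N}$ when $N\geq d$ and $|z|\leq\delta N$.
\end{lemma}

\begin{proof}
From $\int_{0}^{\infty}e^{-sy}L_{m}(y)\dd y=(s-1)^{m}s^{-m-1}$ we get $\langle u^{b-1},\ell_{m}\rangle=a^{1/2}(b-d)^{m}(b+d-1)^{-m-1}$. Summing the squares over $m\geq M$ gives (\ref{power}).

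Let $\delta=\min\{e^{-2},\min(1,a)/(4a)\}$. Since $|n+1-d|/(n+d)=1-\min(2n+1,a)/(n+d)$, it follows from (\ref{power}) that, for integers $0\leq n\leq N$,
\[
\Vert P^{\perp}u^{n}\Vert\leq\exp\{-M\min(1,a)/(2N)\}\leq e^{-2\delta N}.
\]
In the series $\chi_{z}=\sum_{n}z^{n}u^{n}/n!$, these terms contribute at most $e^{-\delta N}$. For $n>N$ we have $|z|^{n}/n!\leq(e\delta N/n)^{n}\leq e^{-n}$, so the other terms contribute at most $2e^{-N}$.
\end{proof}

We extend $W$ to $[0,\infty)$ and define, for $\operatorname{Re}z>0$,
\[
F(z)=\int_{0}^{\infty}e^{-zs}\dd W(s),\qquad U_{z}(r)=\int_{r}^{\infty}e^{-z(s-r)}\dd W(s),\quad r\in[0,1].
\]
Splitting the first integral at $r$ yields
\begin{equation}
F(z)\chi_{z}=K\chi_{z}+U_{z}.
\label{key}
\end{equation}
The function $\chi_{z}$ may be exponentially large, whereas $U_{z}$ has the same size as $F(z)$. The next lemma allows us to divide by $F(z)$ in spite of its zeros.

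\begin{lemma}
\label{lem:F}Let $z=x+iy$ with $x>0$ and $y\neq0$, and put $h(z)=(|z|/|y|)^{1/2}$. For any centered Gaussian element $G$ of $\mathcal{H}$, possibly dependent on $W$,
\[
E\frac{1}{|F(z)|}\leq cx^{1/2}h(z),\qquad E\frac{\Vert G\Vert}{|F(z)|}\leq cx^{1/2}h(z)(E\Vert G\Vert^{2})^{1/2},\qquad E\frac{\Vert U_{z}\Vert}{|F(z)|}\leq ch(z).
\]
\end{lemma}

\begin{proof}
We have $E|F(z)|^{2}=1/(2x)$ and $EF(z)^{2}=1/(2z)$. The variance matrix of the real and imaginary parts of $F(z)$ thus has eigenvalues $\sigma_{1}^{2},\sigma_{2}^{2}=(x^{-1}\pm|z|^{-1})/4$, and $\sigma_{1}\sigma_{2}=|y|/(4x|z|)$. For independent standard normal $\eta_{1},\eta_{2}$ we can write $|F(z)|^{2}=\sigma_{1}^{2}\eta_{1}^{2}+\sigma_{2}^{2}\eta_{2}^{2}\geq2\sigma_{1}\sigma_{2}|\eta_{1}\eta_{2}|$. Because $E|\eta_{1}|^{-3/4}<\infty$,
\[
(E|F(z)|^{-3/2})^{2/3}\leq c(\sigma_{1}\sigma_{2})^{-1/2}\leq cx^{1/2}h(z).
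\]
The results follow from H\"{o}lder's inequality, the Gaussian moment bound $(E\Vert G\Vert^{3})^{1/3}\leq c(E\Vert G\Vert^{2})^{1/2}$, and $E\Vert U_{z}\Vert^{2}=1/(2x)$.
\end{proof}

\begin{theorem}
\label{thm:bound}For $d>1/2$ and $b>1$ it holds that $E\Vert\hat{P}^{\perp}J^{b}\Vert_{2}\leq cN^{1/2-b}$.
\end{theorem}

\begin{proof}
We may assume $N\geq d$. Let $R=\delta N$ and $z=Re^{i\theta}$ with $0<|\theta|<\pi/2$. Since $\hat{P}^{\perp}KP\chi_{z}=0$, it follows from (\ref{iso}), (\ref{key}), and Lemmas~\ref{lem:exp}--\ref{lem:F} that
\begin{equation}
E\Vert\hat{P}^{\perp}\chi_{z}\Vert\leq E\frac{\Vert KP^{\perp}\chi_{z}\Vert+\Vert U_{z}\Vert}{|F(z)|}\leq c(R^{1/2}e^{-R}+1)h(z)\leq c|\sin\theta|^{-1/2}.
\label{expfit}
\end{equation}
By Laplace inversion and Cauchy's theorem, the integral kernel of $J^{b}$ is
\[
\frac{(r-s)_{+}^{b-1}}{\Gamma(b)}=\frac{1}{2\pi i}\int z^{-b}e^{zr}e^{-zs}\dd z,
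\]
where the path runs up the imaginary axis, except that it goes from $-iR$ to $iR$ along the right half of the circle $|z|=R$. The integral converges absolutely because $b>1$.

By Plancherel's theorem, the two half-lines contribute an operator whose squared Hilbert--Schmidt norm is at most $\pi^{-1}\int_{R}^{\infty}y^{-2b}\dd y=cR^{1-2b}$. The semicircle contributes an integral of operators of rank one. Using $\Vert\chi_{-z}\Vert\leq(2R\cos\theta)^{-1/2}$ and (\ref{expfit}) we obtain
\[
E\Vert\hat{P}^{\perp}J^{b}\Vert_{2}\leq cR^{1/2-b}+cR^{1-b}\int_{-\pi/2}^{\pi/2}|\sin\theta|^{-1/2}(R\cos\theta)^{-1/2}\dd\theta\leq cR^{1/2-b},
\]
as required.
\end{proof}

\section{Convergence of the residual sum of squares $S_{M}$}
\label{sec:main}

To find the constant in (\ref{main}) we determine how much of each frequency band the regression removes. Let $e_{j}(u)=e^{2\pi iju}$, $j\in\mathbb{Z}$, and for $\beta>0$ let $\Pi_{\beta}$ be the projection on the span of those $e_{j}$ for which $|2\pi j|\leq\beta N$. Define
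\[
q(u)=u^{2}\log(1/u),\qquad\Omega_{\nu}=\{u\in(0,1):\nu^{2}q(u)<1\},
\]
and let $\varphi(\nu)$ be the Lebesgue measure of $\Omega_{\nu}$. Note that $\varphi(\nu)=1$ for $|\nu|\leq\sqrt{2e}$ and that $\varphi(\nu)\rightarrow0$ as $\nu\rightarrow\infty$. In a product of operators, a function of $u$ stands for multiplication by that function. We begin with the deterministic projection $P$.

\begin{lemma}
\label{lem:weyl}For every $\beta>0$, as $M\rightarrow\infty$,
\begin{equation}
N^{-1}\tr(\Pi_{\beta}P)\rightarrow\pi^{-1}\int_{0}^{\beta}\varphi(\nu)\dd\nu\quad\text{and}\quad\Vert[\Pi_{\beta},P]\Vert_{2}^{2}=o(N).
\label{weyl1}
\end{equation}
Moreover,
\begin{equation}
N^{-1}\Vert u^{1/2}P\Vert_{2}^{2}\rightarrow\pi^{-1/2}\quad\text{and}\quad\lim_{\beta\rightarrow\infty}\lim_{M\rightarrow\infty}N^{-1}\Vert u^{1/2}P\Pi_{\beta}^{\perp}\Vert_{2}^{2}=0.
\label{weyl2}
\end{equation}
\end{lemma}

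\begin{proof}
We first show that
\begin{equation}
\Vert Pe_{j}-1_{\Omega_{\nu}}e_{j}\Vert\rightarrow0\quad\text{if }2\pi j/N\rightarrow\nu.
\label{local}
\end{equation}
With $\Theta=u\,\dd/\dd u+1/2$, Laguerre's differential equation becomes $\mathcal{A}\ell_{m}=a(m+1/2)\ell_{m}$, where
\[
\mathcal{A}=-\Theta\log(1/u)\Theta+(a^{2}/4)\log(1/u).
\]
We regard $\mathcal{A}$ as the self-adjoint operator with these eigenvectors and eigenvalues. Integration by parts shows that it is given by the differential expression on $C_{c}^{\infty}(0,1)$. Then $\bar{e}_{j}Pe_{j}$, read as a product of three operators, is the spectral projection of $\mathcal{A}_{M}=N^{-2}\bar{e}_{j}\mathcal{A}e_{j}$ for the set $(-\infty,1)$.

Conjugation by $e_{j}$ replaces $\Theta$ by $\Theta+2\pi iju$. Hence $\mathcal{A}_{M}^{n}g\rightarrow(\nu^{2}q)^{n}g$ in $\mathcal{H}$ for all $g\in C_{c}^{\infty}(0,1)$ and $n\geq0$. The moments of the spectral measure of $\mathcal{A}_{M}$ at $g$ therefore converge to those of the image of $|g(u)|^{2}\dd u$ under $\nu^{2}q$. That measure has compact support and no atom at one, so $\langle\bar{e}_{j}Pe_{j}g,g\rangle\rightarrow\langle1_{\Omega_{\nu}}g,g\rangle$. By density and polarization, $\bar{e}_{j}Pe_{j}\rightarrow1_{\Omega_{\nu}}$ weakly. Weak convergence of projections to a projection implies strong convergence, and applying this to the constant function gives (\ref{local}).

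For $|\nu|<\beta$, (\ref{local}) implies
\[
\Vert Pe_{j}\Vert^{2}\rightarrow\varphi(\nu),\qquad\Vert\Pi_{\beta}^{\perp}Pe_{j}\Vert^{2}\rightarrow0,\qquad\Vert u^{1/2}Pe_{j}\Vert^{2}\rightarrow\int_{\Omega_{\nu}}u\,\dd u,
\]
where the second limit holds because $\Vert\Pi_{\beta}^{\perp}(1_{\Omega_{\nu}}e_{j})\Vert$ is bounded by a tail of the Fourier series of $1_{\Omega_{\nu}}$. We sum over $|2\pi j|\leq\beta N$ and use bounded convergence. Since $\Vert[\Pi_{\beta},P]\Vert_{2}^{2}=2\Vert\Pi_{\beta}^{\perp}P\Pi_{\beta}\Vert_{2}^{2}$, this proves (\ref{weyl1}). It also shows that
\[
N^{-1}\Vert u^{1/2}P\Pi_{\beta}\Vert_{2}^{2}\rightarrow\pi^{-1}\int_{0}^{\beta}\int_{\Omega_{\nu}}u\,\dd u\,\dd\nu,
\]
which increases to $\pi^{-1}\int_{0}^{1}(\log(1/u))^{-1/2}\dd u=\pi^{-1/2}$ as $\beta\rightarrow\infty$.

It remains only to prove the first part of (\ref{weyl2}). Let $t=a/(a+1)$ and $p_{mk}=\binom{m}{k}t^{k}(1-t)^{m-k}$. The multiplication formula $L_{m}(ty)=\sum_{k}p_{mk}L_{k}(y)$ and the local limit theorem give
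\[
\Vert u^{1/2}\ell_{m}\Vert^{2}=t\int_{0}^{\infty}e^{-y}L_{m}(ty)^{2}\dd y=t\sum_{k=0}^{m}p_{mk}^{2}\sim\frac{t}{(4\pi mt(1-t))^{1/2}}=\Bigl(\frac{a}{4\pi m}\Bigr)^{1/2}.
\]
The sum over $m<M$ is asymptotic to $(aM/\pi)^{1/2}=N\pi^{-1/2}$.
\end{proof}

We want to carry the first limit in (\ref{weyl1}) over from $P$ to $\hat{P}$. The operator that links them is $K_{M}=KP$, and the next two lemmas give the properties we need.

\begin{lemma}
\label{lem:moments}For every $\beta>0$,
\begin{equation}
E\Vert[\Pi_{\beta},K_{M}]\Vert_{2}^{2}=o(N).
\label{comm}
\end{equation}
If $X=PXP$ is deterministic, real, and self-adjoint with $\Vert X\Vert\leq1$, then
\begin{equation}
E\Vert X(P-K_{M}^{\ast}K_{M})X\Vert_{2}^{2}\leq5\Vert u^{1/2}X\Vert_{2}^{2}.
\label{gram}
\end{equation}
\end{lemma}

\begin{proof}
Writing $\Pi=\Pi_{\beta}$, we have
\[
[\Pi,K_{M}]=(\Pi K\Pi^{\perp}-\Pi^{\perp}K\Pi)P+K[\Pi,P].
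\]
The last term has mean square $o(N)$ by (\ref{iso}) and (\ref{weyl1}). By (\ref{sym}), each functional $k\mapsto\langle Kk,e_{l}\rangle$ is represented by a random element of $\mathcal{H}$. Thus $\Pi K\Pi^{\perp}$, like $\Pi^{\perp}K\Pi$, is a bounded operator of finite rank. Their matrix entries are
\[
\langle Ke_{j},e_{l}\rangle=\int_{0}^{1}e^{-2\pi ijs}\int_{s}^{1}e^{2\pi i(j-l)r}\dd r\,\dd W(s),
\]
with exactly one of $j,l$ in the band. The second moment of this entry is at most $(\pi(j-l))^{-2}$, and the sum over all such pairs is $O(\log N)$. This proves (\ref{comm}).

Define the shift $\tau_{s}k(r)=k(r-s)1_{\{r>s\}}$ on $\mathcal{H}$. For real deterministic $k$ and $l$, the variable $\langle Kk,Kl\rangle$ equals $\langle k,l\rangle-\langle uk,l\rangle$ plus the double Wiener integral of $\langle\tau_{s}k,\tau_{t}l\rangle$. The variance of the latter is at most $2\int_{0}^{1}\int_{0}^{1}\langle\tau_{s}k,\tau_{t}l\rangle^{2}\dd s\,\dd t$. Summing over $k=X\ell_{m}$ and $l=X\ell_{n}$, we bound the left-hand side of (\ref{gram}) by
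\[
\Vert XuX\Vert_{2}^{2}+2\int_{0}^{1}\int_{0}^{1}\Vert X\tau_{t}^{\ast}\tau_{s}X\Vert_{2}^{2}\dd s\,\dd t.
\]
The first term is at most $\Vert u^{1/2}X\Vert_{2}^{2}$. For $s<t$ the function $\tau_{t}^{\ast}\tau_{s}k$ depends only on the values of $k$ on $[t-s,1]$, and the case $s>t$ follows by taking adjoints. Consequently,
\begin{equation}
\int_{0}^{1}\int_{0}^{1}\Vert X\tau_{t}^{\ast}\tau_{s}X\Vert_{2}^{2}\dd s\,\dd t\leq2\int_{0}^{1}\Vert1_{[v,1]}X\Vert_{2}^{2}\dd v=2\Vert u^{1/2}X\Vert_{2}^{2},
\label{shift}
\end{equation}
and (\ref{gram}) follows.
\end{proof}

The restriction of $K$ to $\mathcal{L}_{M}$ has $M=N^{2}/a$ singular values. We now show that the number of small ones is negligible even compared with $N$.

\begin{lemma}
\label{lem:small}Let $n_{M}(\epsilon)$ be the number of singular values of $K$ on $\mathcal{L}_{M}$ that are at most $\epsilon$. Then
\[
\lim_{\epsilon\rightarrow0}\limsup_{M\rightarrow\infty}N^{-1}En_{M}(\epsilon)=0.
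\]
\end{lemma}

\begin{proof}
Let $Q$ be the projection on the span of the corresponding right singular vectors. It is a real operator with $Q=PQ$, $\tr Q=n_{M}(\epsilon)$, and $\Vert K_{M}Q\Vert\leq\epsilon$.

\emph{A single frequency}: We claim that
\begin{equation}
\zeta(\epsilon)=\sup_{M,j}E\Vert Qe_{j}\Vert\rightarrow0\quad\text{as }\epsilon\rightarrow0.
\label{single}
\end{equation}
Fix $z=x+iy$ with $x>0$ and $y\neq0$. By (\ref{sym}) and (\ref{key}), almost surely for all $k\in\mathcal{L}_{M}$,
\[
F(z)\int_{0}^{1}k\tilde{\chi}_{z}\,\dd u=\int_{0}^{1}(Kk)\tilde{\chi}_{z}\,\dd u+\int_{0}^{1}k\tilde{U}_{z}\,\dd u.
\]
Taking the supremum over unit vectors in the range of $Q$ gives $|F(z)|\Vert Q\tilde{\chi}_{z}\Vert\leq\epsilon e^{x}+\Vert U_{z}\Vert$. Hence, by Lemma~\ref{lem:F},
\begin{equation}
E\Vert Q\tilde{\chi}_{z}\Vert\leq ch(z)(1+\epsilon x^{1/2}e^{x}).
\label{Qchi}
\end{equation}
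For $x\leq0$ we simply have $\Vert Q\tilde{\chi}_{z}\Vert\leq1$.

Now let $\omega=-2\pi j$, so that $\tilde{\chi}_{i\omega}=e_{j}$. For any $R\geq4$ and $\mu=R^{1/2}$, the residue theorem gives
\[
e_{j}=\tilde{\chi}_{i\omega-\mu}+\frac{1}{2\pi i}\oint_{|w|=R}\tilde{\chi}_{i\omega+w}\frac{\mu}{w(w+\mu)}\dd w.
\]
The first term has norm at most $(2\mu)^{-1/2}$, and $|w+\mu|\geq R/2$ on the circle. From $h(z)\leq1+(x/|y|)^{1/2}$ and the substitution $v=\sin\theta$,
\[
\int_{-\pi/2}^{\pi/2}h(i\omega+Re^{i\theta})\dd\theta\leq\pi+\int_{-1}^{1}(1-v^{2})^{-1/4}|v+\omega/R|^{-1/2}\dd v\leq c,
\]
uniformly in $\omega$ and $R$, by H\"{o}lder's inequality with exponents $3$ and $3/2$. Together with (\ref{Qchi}) this shows that $\zeta(\epsilon)\leq c(R^{-1/4}+\epsilon e^{R})$. Since $R$ is arbitrary, (\ref{single}) follows.

\emph{The count}: Let $\epsilon\leq1/4$ and write $n=n_{M}(\epsilon)$, $\Pi=\Pi_{\beta}$, $X=P\Pi^{\perp}P$, and $Y=\Vert X(P-K_{M}^{\ast}K_{M})X\Vert_{2}$. From $Q=P\Pi Q+XQ$ we get $n^{1/2}\leq\Vert\Pi Q\Vert_{2}+\Vert XQ\Vert_{2}$. By the Cauchy--Schwarz inequality,
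\[
\Vert XQ\Vert_{2}^{2}=\tr\{QX(P-K_{M}^{\ast}K_{M})X\}+\Vert K_{M}XQ\Vert_{2}^{2}\leq n^{1/2}Y+\Vert K_{M}XQ\Vert_{2}^{2}.
\]
Furthermore, $K_{M}XQ=K_{M}\Pi^{\perp}Q=\Pi^{\perp}K_{M}Q+[\Pi,K_{M}]Q$, so that $\Vert K_{M}XQ\Vert_{2}\leq\epsilon n^{1/2}+\Vert[\Pi,K_{M}]\Vert_{2}$. Combining these bounds with $(n^{1/2}Y)^{1/2}\leq n^{1/2}/4+Y$ we find
\[
n^{1/2}\leq2\bigl(\Vert\Pi Q\Vert_{2}+Y+\Vert[\Pi,K_{M}]\Vert_{2}\bigr).
\]
Here $E\Vert\Pi Q\Vert_{2}^{2}\leq(\beta N/\pi+1)\zeta(\epsilon)$ because $\Vert Qe_{j}\Vert\leq1$. Lemma~\ref{lem:moments} then gives
\[
\limsup_{M\rightarrow\infty}N^{-1}En_{M}(\epsilon)\leq c\beta\zeta(\epsilon)+c\lim_{M\rightarrow\infty}N^{-1}\Vert u^{1/2}P\Pi_{\beta}^{\perp}\Vert_{2}^{2}.
\]
We let first $\epsilon\rightarrow0$ and then $\beta\rightarrow\infty$, and apply (\ref{single}) and (\ref{weyl2}).
\end{proof}

The next theorem says that the regression removes the fraction $\varphi(\nu)$ of the variation at frequencies near $\nu N$.

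\begin{theorem}
\label{thm:freq}For $d>1/2$ and every $\beta>0$, as $M\rightarrow\infty$,
\[
N^{-1}\sum_{|2\pi j|\leq\beta N}\Vert\hat{P}e_{j}\Vert^{2}\rightarrow\pi^{-1}\int_{0}^{\beta}\varphi(\nu)\dd\nu\quad\text{in mean.}
\]
\end{theorem}

\begin{proof}
Let $\Pi=\Pi_{\beta}$. In view of (\ref{weyl1}), we must show that $E|\tr\{\Pi(\hat{P}-P)\}|=o(N)$. Write the singular value decomposition as $K_{M}=\sum_{m}s_{m}\langle\cdot,w_{m}\rangle v_{m}$, where all $M$ values $s_{m}$ are positive by Theorem~\ref{thm:span}. Then $V=\sum_{m}\langle\cdot,w_{m}\rangle v_{m}$ satisfies $V^{\ast}V=P$ and $VV^{\ast}=\hat{P}$, and therefore
\[
|\tr\{\Pi(\hat{P}-P)\}|=\bigl|\Vert\Pi V\Vert_{2}^{2}-\Vert V\Pi\Vert_{2}^{2}\bigr|=\bigl|\Vert\Pi V\Pi^{\perp}\Vert_{2}^{2}-\Vert\Pi^{\perp}V\Pi\Vert_{2}^{2}\bigr|\leq\Vert[\Pi,V]\Vert_{2}^{2}.
\]
Let $f(s)=\max\{-1,\min\{1,s/\epsilon\}\}$ and $V_{\epsilon}=\sum_{m}f(s_{m})\langle\cdot,w_{m}\rangle v_{m}$. Then $\Vert[\Pi,V-V_{\epsilon}]\Vert_{2}^{2}\leq\Vert V-V_{\epsilon}\Vert_{2}^{2}\leq n_{M}(\epsilon)$.

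For $V_{\epsilon}$ we use a familiar argument for Lipschitz functions of operators; cf.\ Kittaneh (1985). On $\mathcal{H}\oplus\mathcal{H}$ consider
\[
\mathbf{K}=\begin{pmatrix}0&K_{M}\\K_{M}^{\ast}&0\end{pmatrix},\qquad f(\mathbf{K})=\begin{pmatrix}0&V_{\epsilon}\\V_{\epsilon}^{\ast}&0\end{pmatrix},\qquad\mathbf{\Pi}=\begin{pmatrix}\Pi&0\\0&\Pi\end{pmatrix}.
\]
In an orthonormal basis of eigenvectors of $\mathbf{K}$, with eigenvalues $\lambda_{m}$, the entries of $[\mathbf{\Pi},f(\mathbf{K})]$ are $(f(\lambda_{n})-f(\lambda_{m}))\mathbf{\Pi}_{mn}$ and those of $[\mathbf{\Pi},\mathbf{K}]$ are $(\lambda_{n}-\lambda_{m})\mathbf{\Pi}_{mn}$. It follows that $\Vert[\Pi,V_{\epsilon}]\Vert_{2}\leq\epsilon^{-1}\Vert[\Pi,K_{M}]\Vert_{2}$. Hence
\[
|\tr\{\Pi(\hat{P}-P)\}|\leq2\epsilon^{-2}\Vert[\Pi,K_{M}]\Vert_{2}^{2}+2n_{M}(\epsilon),
\]
and (\ref{comm}) and Lemma~\ref{lem:small} complete the proof.
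\end{proof}

We can now prove (\ref{main}), and we allow the two Brownian motions to be correlated.

\begin{assumption}
\label{assn:BM}The memory parameters satisfy $d>1/2$ and $b>1/2$, and $(W,B)$ is a bivariate Brownian motion with unit variances and correlation $\rho\in[-1,1]$.
\end{assumption}

\begin{theorem}
\label{thm:main}Under Assumption~\ref{assn:BM}, as $M\rightarrow\infty$,
\[
((2d-1)M)^{b-1/2}S_{M}\toP(1-\rho^{2})\kappa_{b},
\]
with $\kappa_{b}$ given in (\ref{main}). If $\rho^{2}=1$, then
\begin{equation}
ES_{M}\leq\frac{1}{(2b-1)\Gamma(b)^{2}}\Bigl(\frac{b-d}{b+d-1}\Bigr)^{2M}.
\label{geometric}
\end{equation}
\end{theorem}

\begin{proof}
Write $B=\rho W+(1-\rho^{2})^{1/2}B_{0}$ with $B_{0}$ independent of $W$. We have $\Vert\hat{P}^{\perp}W(\cdot;b)\Vert\leq\Vert KP^{\perp}u^{b-1}\Vert/\Gamma(b)$, so (\ref{iso}) and (\ref{power}) give (\ref{geometric}). Because $|b-d|<b+d-1$, the contribution from $\rho W$ is geometrically small, and it suffices to consider $\rho=0$.

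\emph{Removing the low frequencies}: Fix $\eta>0$, put $\Lambda=\eta N$, and let $J_{\Lambda}^{b}$ be convolution with $k_{\Lambda}(u)=u^{b-1}e^{-\Lambda u}1_{\{u>0\}}/\Gamma(b)$. The Laplace transforms of the kernels of $J^{b}$ and $J_{\Lambda}^{b}$ differ by
\[
z^{-b}-(z+\Lambda)^{-b}=\Lambda z^{-b-1}\psi(z/\Lambda),\qquad\psi(z)=z\bigl(1-z^{b}(z+1)^{-b}\bigr).
\]
The function $\psi$ is analytic and bounded for $\operatorname{Re}z>0$. By the Paley--Wiener theorem, $\psi(z/\Lambda)$ is the transfer function of a causal operator $\Psi$ with $\Vert\Psi\Vert\leq\sup|\psi|$, and $J^{b}-J_{\Lambda}^{b}=\Lambda J^{b+1}\Psi$ on $\mathcal{H}$. Theorem~\ref{thm:bound}, applied with $b+1$, gives
\begin{equation}
N^{b-1/2}E\Vert\hat{P}^{\perp}(J^{b}-J_{\Lambda}^{b})\Vert_{2}\leq c\eta,
\label{low}
\end{equation}
where $c$ does not depend on $\eta$.

\emph{The remaining frequencies}: Define $C_{\Lambda}$ by $C_{\Lambda}e_{j}=(\Lambda+2\pi ij)^{-b}e_{j}$. Its integral kernel is $\sum_{n\geq0}k_{\Lambda}(r-s+n)$, and the term $n=0$ is the kernel of $J_{\Lambda}^{b}$. The term $n=1$ has squared Hilbert--Schmidt norm at most $\int_{0}^{2}uk_{\Lambda}(u)^{2}\dd u\leq c\Lambda^{-2b}$, and the sum of the others is exponentially small. Thus, for fixed $\eta$,
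\begin{equation}
\Vert J_{\Lambda}^{b}-C_{\Lambda}\Vert_{2}=O(N^{-b}).
\label{circ}
\end{equation}
Next,
\[
N^{2b-1}\Vert\hat{P}^{\perp}C_{\Lambda}\Vert_{2}^{2}=N^{-1}\sum_{j}\bigl(\eta^{2}+(2\pi j/N)^{2}\bigr)^{-b}(1-\Vert\hat{P}e_{j}\Vert^{2}).
\]
For large $N$ the terms with $|2\pi j|>\beta N$ sum to at most $c\beta^{1-2b}$. For the other terms we approximate $(\eta^{2}+\nu^{2})^{-b}$ uniformly by step functions of $|\nu|$ and apply Theorem~\ref{thm:freq}. With (\ref{circ}) this yields
\begin{equation}
N^{2b-1}\Vert\hat{P}^{\perp}J_{\Lambda}^{b}\Vert_{2}^{2}\toP\pi^{-1}\int_{0}^{\infty}(\eta^{2}+\nu^{2})^{-b}(1-\varphi(\nu))\dd\nu.
\label{high}
\end{equation}
As $\eta\rightarrow0$, the right-hand side increases to
\[
\frac{1}{\pi}\int_{0}^{1}\int_{q(u)^{-1/2}}^{\infty}\nu^{-2b}\dd\nu\,\dd u=\frac{1}{\pi(2b-1)}\int_{0}^{1}u^{2b-1}(\log(1/u))^{b-1/2}\dd u=\frac{\Gamma(b+1/2)}{\pi(2b-1)(2b)^{b+1/2}}=\kappa_{b}.
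\]

\emph{Conclusion}: It follows from (\ref{low}) and (\ref{high}) that $N^{2b-1}E(S_{M}|W)=N^{2b-1}\Vert\hat{P}^{\perp}J^{b}\Vert_{2}^{2}\toP\kappa_{b}$. Since $\Vert J_{\Lambda}^{b}\Vert\leq\Lambda^{-b}$, (\ref{low}) also shows that the operator norm satisfies $N^{b-1/2}\Vert\hat{P}^{\perp}J^{b}\Vert\toP0$. Given $W$, the variable $S_{M}$ is a Gaussian quadratic form, so
\begin{equation}
\operatorname{Var}(S_{M}|W)\leq2\Vert\hat{P}^{\perp}J^{b}\Vert^{2}\Vert\hat{P}^{\perp}J^{b}\Vert_{2}^{2}=o_{P}(N^{2-4b}).
\label{var}
\end{equation}
The result follows from Chebyshev's inequality.
\end{proof}

The convergence (\ref{JN}) also holds for $p$-dimensional processes. Using the derivatives of all $p$ components as regressors does not improve the rate.

\begin{theorem}
\label{thm:multi}Let $b,d>1/2$, let $W$ be a $p$-dimensional Brownian motion with positive definite variance matrix, and let $B$ be a standard Brownian motion independent of $W$. Let $S_{M}^{(p)}$ be the residual sum of squares from the regression of $B(\cdot;b)$ on the $pM$ components of $\DD_{d}^{m}W(\cdot;d)$, $m=0,\dots,M-1$. Then, for fixed $p$, both $M^{b-1/2}S_{M}^{(p)}$ and its reciprocal are $O_{P}(1)$.
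\end{theorem}

\begin{proof}
A linear transformation leaves the span unchanged, so we take the components of $W$ to be independent and standard. Let $K_{Mi}$ be the operator $K_{M}$ for component $i$, let $A=(K_{M1},\dots,K_{Mp}):\mathcal{L}_{M}^{p}\rightarrow\mathcal{H}$, and let $\check{P}$ be the projection on the range of $A$. This range contains that of $K_{M1}$. The upper bound therefore follows from Theorem~\ref{thm:main}, and (\ref{var}) remains valid. It is enough to bound $\Vert\check{P}^{\perp}J^{b}\Vert_{2}$ from below.

The diagonal blocks of $I-A^{\ast}A$ are covered by (\ref{gram}) with $X=P$. The entries of the other blocks are double integrals with respect to two independent Brownian motions, and each such block has mean square equal to the left-hand side of (\ref{shift}) with $X=P$. Thus $E\Vert I-A^{\ast}A\Vert_{2}^{2}=O(N)$ by (\ref{weyl2}). At most $2\Vert I-A^{\ast}A\Vert_{2}^{2}$ singular values of $A$ are below $1/2$, so
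\[
\tr(\Pi_{\beta}\check{P})\leq2\Vert I-A^{\ast}A\Vert_{2}^{2}+4\sum_{i=1}^{p}\Vert\Pi_{\beta}K_{Mi}\Vert_{2}^{2}.
\]
By (\ref{iso}) and (\ref{comm}), $E\Vert\Pi_{\beta}K_{Mi}\Vert_{2}^{2}\leq2\tr(\Pi_{\beta}P)+o(N)$. With $c$ now depending on $p$, it follows from (\ref{weyl1}) that
\[
\limsup_{M\rightarrow\infty}N^{-1}E\tr(\Pi_{\beta}\check{P})\leq c+c\int_{0}^{\beta}\varphi(\nu)\dd\nu=o(\beta)\quad\text{as }\beta\rightarrow\infty.
\]
For any $\epsilon>0$ we can therefore choose $\beta$ such that $\tr(\Pi_{\beta}\check{P}^{\perp})\geq\beta N/(2\pi)$ with probability at least $1-\epsilon$ for all large $M$. On this event, with $\Lambda=N$,
\[
\Vert\check{P}^{\perp}C_{\Lambda}\Vert_{2}^{2}\geq(2\pi)^{-1}\beta(1+\beta^{2})^{-b}N^{1-2b}.
\]
Finally, $\Vert\check{P}^{\perp}J^{b}\Vert_{2}\geq\Vert\check{P}^{\perp}J_{\Lambda}^{b}\Vert_{2}$, because $J_{\Lambda}^{b}$ is $J^{b}$ times the contraction with transfer function $z^{b}(z+\Lambda)^{-b}$. The lower bound now follows from (\ref{circ}).
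\end{proof}

\section{Application to spurious regression}
\label{sec:app}

Let $x_{t}=\Delta_{+}^{-d}\xi_{t}$ be an observed scalar series. Its derivatives with respect to $d$ can be computed without knowing $d$, by the recursion
\[
x_{t}^{(0)}=x_{t},\qquad x_{t}^{(m+1)}=(-\log\Delta_{+})x_{t}^{(m)}=\sum_{k=1}^{t-1}k^{-1}x_{t-k}^{(m)}.
\]
Let $y_{t}$ be a second series. We regress $y_{t}$ on $x_{t}^{(0)},\dots,x_{t}^{(M-1)}$ for $t=1,\dots,T$, denote the residual sum of squares by $\mathit{RSS}_{T,M}$, and put $R_{T,M}^{2}=1-\mathit{RSS}_{T,M}/\sum_{t=1}^{T}y_{t}^{2}$.

\begin{assumption}
\label{assn:data}There are $\sigma_{x},\sigma_{y}>0$ such that $T^{1/2-b}y_{\lfloor Tr\rfloor}\Rightarrow\sigma_{y}B(r;b)$ and $\DD_{d}^{m}Z_{\lfloor Tr\rfloor}(d)\Rightarrow\sigma_{x}\DD_{d}^{m}W(r;d)$ in the Skorokhod topology, jointly for any finite set of values of $m$.
\end{assumption}

For example, let $b=d$ and let $(x_{t},y_{t})^{\prime}$ be $\Delta_{+}^{-d}$ applied to a bivariate linear process that satisfies Assumptions~1--2 of Johansen and Nielsen (2022). Then Assumption~\ref{assn:data} follows from their Theorem~2, and $\sigma_{x}^{2}$, $\sigma_{y}^{2}$, and $\rho$ are the long-run variances and correlation.

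\begin{corollary}
\label{cor:data}Under Assumptions~\ref{assn:BM}--\ref{assn:data}, for fixed $M$ and $T\rightarrow\infty$,
\[
T^{-2b}\mathit{RSS}_{T,M}\Rightarrow\sigma_{y}^{2}S_{M}\quad\text{and}\quad1-R_{T,M}^{2}\Rightarrow S_{M}\Big/\int_{0}^{1}B(r;b)^{2}\dd r.
\]
If $T\rightarrow\infty$ is followed by $M\rightarrow\infty$, then
\begin{align*}
((2d-1)M)^{b-1/2}T^{-2b}\mathit{RSS}_{T,M}&\toP\kappa_{b}\sigma_{y}^{2}(1-\rho^{2}),\\
((2d-1)M)^{b-1/2}(1-R_{T,M}^{2})&\Rightarrow\kappa_{b}(1-\rho^{2})\Big/\int_{0}^{1}B(r;b)^{2}\dd r.
\end{align*}
\end{corollary}

\begin{proof}
Since $\DD_{d}^{m}Z_{t}(d)=T^{1/2-d}(-\log T-\log\Delta_{+})^{m}x_{t}$, the regressors have the same span as $\DD_{d}^{m}Z_{t}(d)$, $m=0,\dots,M-1$. The limit of the product moment matrix of the latter is almost surely nonsingular by Theorem~\ref{thm:span}. The continuous mapping theorem gives the limits for fixed $M$, and Theorem~\ref{thm:main} gives the rest.
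\end{proof}

Thus $R_{T,M}^{2}$ tends to one in the sequential limit whether or not the series are related, and the two situations differ in the rate. When $\rho^{2}=1$, the series are driven in the limit by the same Brownian motion, possibly with different memory parameters, as in the unbalanced cointegration of Hualde (2014). By (\ref{geometric}), a linear regression on the derivatives then absorbs the unknown difference $b-d$ with an error that decays geometrically in $M$. When $\rho^{2}<1$, the error has the exact order $M^{1/2-b}$, and its normalized limit is proportional to the conditional long-run variance $\sigma_{y}^{2}(1-\rho^{2})$.

\section{Concluding remarks}
\label{sec:conclusion}

The derivatives of one fBm path can reproduce any square integrable function, but $M$ of them resolve only frequencies up to the order $\sqrt{(2d-1)M}$. Lemma~\ref{lem:weyl} and Theorem~\ref{thm:freq} show that, to first order, they remove the same share of each frequency band as the deterministic trends $r^{d-1}(\log r)^{m}$. This is why the limit in (\ref{main}) is not random.

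We leave two questions open. For $p\geq2$, Theorem~\ref{thm:multi} gives the order of the residual sum of squares but not a limit, which would require knowing how the spans generated by different components overlap. Also, Corollary~\ref{cor:data} is a sequential result, and we have not determined how fast $M$ may grow with $T$ in a joint limit.

\section*{References}

\begin{enumerate}
\setlength{\itemsep}{1pt}
\setlength{\parskip}{0pt}

\item Abramowitz, M., and Stegun, I.A. (1972). \emph{Handbook of Mathematical Functions}, Washington D.C.: National Bureau of Standards.

\item Akonom, J., and Gourieroux, C. (1987). A functional central limit theorem for fractional processes. Technical report 8801, Paris: CEPREMAP.

\item Donoghue, W.F. (1957). The lattice of invariant subspaces of a completely continuous quasi-nilpotent transformation. \emph{Pacific Journal of Mathematics} 7, 1031--1035.

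\item Grenander, U., and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}, Berkeley: University of California Press.

\item Hualde, J. (2012). Weak convergence to a modified fractional Brownian motion. \emph{Journal of Time Series Analysis} 33, 519--529.

\item Hualde, J. (2014). Estimation of long-run parameters in unbalanced cointegration. \emph{Journal of Econometrics} 178, 761--778.

\item Johansen, S., and Nielsen, M.\O. (2022). Weak convergence to derivatives of fractional Brownian motion. Preprint, arXiv, August 2022.

\item Kittaneh, F. (1985). On Lipschitz functions of normal operators. \emph{Proceedings of the American Mathematical Society} 94, 416--418.

\item Landau, H.J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Mathematica} 117, 37--52.

\item Marinucci, D., and Robinson, P.M. (2000). Weak convergence of multivariate fractional processes. \emph{Stochastic Processes and their Applications} 86, 103--120.

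\item Phillips, P.C.B. (1986). Understanding spurious regressions in econometrics. \emph{Journal of Econometrics} 33, 311--340.

\item Phillips, P.C.B. (1998). New tools for understanding spurious regressions. \emph{Econometrica} 66, 1299--1325.

\item Phillips, P.C.B. (2002). New unit root asymptotics in the presence of deterministic trends. \emph{Journal of Econometrics} 111, 323--353.

\item Titchmarsh, E.C. (1926). The zeros of certain integral functions. \emph{Proceedings of the London Mathematical Society} (2) 25, 283--302.

\item Tsay, W.-J., and Chung, C.-F. (2000). The spurious regression of fractionally integrated processes. \emph{Journal of Econometrics} 96, 155--182.

\item Vu, K.T., and Gorenflo, R. (1994). Asymptotics of singular values of fractional integral operators. \emph{Inverse Problems} 10, 949--955.
\end{enumerate}

\end{document}
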